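\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\was}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Es}{\mathsf{E}}

\title{A short proof of concentration for\\ approximate Bayesian computation with the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Approximate Bayesian computation (ABC) with the Wasserstein distance retains the parameters whose synthetic data lie close to the observations, both being viewed as empirical distributions. Bernton, Jacob, Gerber and Robert bounded the rate at which the resulting posterior concentrates. We give a proof of their bound in two short paragraphs, by following one run of the rejection sampler. A single triangle inequality shows that the sampler halts before a geometric time that does not depend on the observations, and a union bound controls all simulations made until then. The printed statement omits a factor of one third from two conditions on the threshold, which the original proof uses, and we show that it is false without them. Our argument gives the statement established by the original proof, and extends it to exactly the range of constants for which it is true.
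\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate from even though their likelihoods are out of reach. Approximate Bayesian computation \citep[ABC,][]{beaumont} handles such models by drawing parameters from the prior and keeping those that produce data resembling the observations. \citet{bernton} measure this resemblance with the Wasserstein distance. Their main result on the Wasserstein ABC (WABC) posterior, Proposition 3.2 in the arXiv version to which we refer throughout, bounds its rate of concentration as the sample grows and the threshold shrinks. The result allows for dependent data and misspecified models.

The original proof writes the posterior as a ratio of probabilities involving the acceptance event, and treats the numerator and the denominator by separate chains of inequalities. We propose to reason on the algorithm instead. Sooner or later, the sampler meets a nearly optimal parameter together with an accurate simulation, and such a draw is bound to be accepted. The output is therefore this draw or an earlier one, and it is enough to know that none of the simulations up to that point was very inaccurate.

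A correction to the statement is unavoidable. As printed, it places two conditions on a sequence $\eps_n$, while its proof uses them for $\eps_n/3$, and we give counterexamples to the printed form. We prove the form with $\eps_n/3$ under the same assumptions and with the same conclusion, as one case of a result whose constants are sharp.

\subsection{Set-up and notation}

The observations $y_{1:n}$ take values in a space $\mathcal{Y}\subset\mathbb{R}^{d_y}$ with ground distance $\rho$, and $\mathbb{P}$ refers to their distribution. Their empirical distribution is $\hat\mu_n$, with limit $\mu_\star$. The parameter space $\mathcal{H}$ carries a distance $\rho_{\mathcal{H}}$ and a prior $\pi$. Given $\theta\in\mathcal{H}$, the model generates $z_{1:n}\sim\mu_\theta^{(n)}$, whose empirical distribution $\hat\mu_{\theta,n}$ has limit $\mu_\theta$. The points within a data set need not be independent. All sets and functions that appear are taken to be measurable.

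For $p\geq1$, the Wasserstein distance $\was_p(\mu,\nu)$ is the infimum of $(\mathbb{E}\,\rho(X,Y)^p)^{1/p}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. It is a metric on distributions with a finite $p$-th moment \citep[Chapter 6]{villani}, which $\mu_\star$ and the $\mu_\theta$ are assumed to have. We write
\[
\eps_\star=\inf_{\theta\in\mathcal{H}}\was_p(\mu_\star,\mu_\theta),\qquad
\Delta(\theta)=\was_p(\mu_\star,\mu_\theta)-\eps_\star,\qquad
r_n=\was_p(\hat\mu_n,\mu_\star).
\]

\subsection{Wasserstein ABC}\label{sec:abc}

Let $(\theta_k,\nu_k)_{k\geq1}$ be independent draws, also independent of the observations, where $\theta_k\sim\pi$ and $\nu_k$ is the empirical distribution of a data set generated from $\mu^{(n)}_{\theta_k}$. Probability and expectation over these draws are denoted by $\Ps$ and $\Es$. Each draw has a simulation error and an excess distance to the observations,
\[
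S_k=\was_p(\mu_{\theta_k},\nu_k)\qquad\text{and}\qquad T_k=\was_p(\hat\mu_n,\nu_k)-\eps_\star .
\]
The rejection sampler with threshold $\eps_\star+\eps$ halts at $\tau=\inf\{k:T_k\leq\eps\}$ and returns $\theta_\tau$. For fixed observations, the WABC posterior $\pi^{\eps_\star+\eps}_{y_{1:n}}$ is the distribution of $\theta_\tau$, or equivalently that of $\theta_1$ given $T_1\leq\eps$. It is well defined when $\tau$ is almost surely finite.

\subsection{Related works and plan}

The form of the bound and of its assumptions comes from Theorem 1 of \citet{fmrr} on summary-based ABC, which \citet{bernton} carried over to the Wasserstein distance. These two works are the closest to ours. \citet{frr} treat misspecified summaries, and require the threshold to leave room for both the observed and the simulated fluctuations; our condition $a+b<1$ below is of the same kind. They also show that concentration can fail for thresholds below $\eps_\star$, whereas the thresholds in our examples lie above it.

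\citet{frazier} states a version for other distances and refers to the earlier proofs, and \citet{legramanti} make the rates explicit through Rademacher complexity. The nonparametric theorem of \citet{nguyen} also rests on a lower bound for the normalizing constant. \citet{ridgway} takes a PAC-Bayesian route, for a different posterior built on an exponential kernel. Studying ABC through its sequence of draws is an established idea \citep[see e.g.][]{biau}, and our union bound is the usual calculation behind the identity of \citet{wald}. To our knowledge, this calculation has not been used to prove the concentration bound, and the counterexamples are new.

Section \ref{sec:theory} states the results and relates them to the printed ones, and Section \ref{sec:discussion} compares the two arguments. All proofs are in the appendix.

\section{Theoretical properties}\label{sec:theory}

\subsection{Concentration as $n$ grows and the threshold shrinks}

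The assumptions in this section are Assumptions 3.1--3.5 of \citet{bernton}, in our notation. The first three concern the observations, the simulator and the prior.

\begin{assumption}\label{as:data}
As $n\to\infty$, $r_n\to0$ in $\mathbb{P}$-probability.
\end{assumption}

\begin{assumption}\label{as:sim}
For all $\theta$, $n$ and $t>0$,
\[
\mu_\theta^{(n)}\big(\was_p(\mu_\theta,\hat\mu_{\theta,n})>t\big)\leq c(\theta)f_n(t),
\]
where each $f_n$ is positive and strictly decreasing, and $f_n\to0$ pointwise. There are finite positive constants $c_0,c_1,\delta_0$ such that $\int c\,d\pi\leq c_1$, and $c(\theta)\leq c_0$ whenever $\Delta(\theta)\leq\delta_0$.
\end{assumption}

\begin{assumption}\label{as:prior}
For some $L,c_\pi>0$, we have $\pi(\Delta\leq\eps)\geq c_\pi\eps^L$ whenever $\eps>0$ is sufficiently small.
\end{assumption}

We set $f_n^{-1}(u)=\inf\{t>0:f_n(t)\leq u\}$, with $\inf\emptyset=\infty$. This is the ordinary inverse wherever the latter exists. Given $a,b>0$, we consider positive sequences $(\eps_n)$ such that
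\begin{equation}\label{eq:threshold}
\eps_n\to0,\qquad \mathbb{P}(r_n\leq a\eps_n)\to1,\qquad f_n(b\eps_n)\to0 .
\end{equation}
Thus $a$ and $b$ are the shares of the tolerance set aside for the errors in the observed and synthetic data.

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{as:data}--\ref{as:prior} hold, and that \eqref{eq:threshold} holds with $a+b<1$. Let $C=2c_1/\{c_\pi(1-a-b)^L\}$. Then, with $\mathbb{P}$-probability tending to one, the WABC posterior with threshold $\eps_\star+\eps_n$ is well defined and, simultaneously for all $R>0$,
\begin{equation}\label{eq:main}
\pi^{\eps_\star+\eps_n}_{y_{1:n}}\Big(\was_p(\mu_\star,\mu_\theta)>\eps_\star+(1+a)\eps_n+f_n^{-1}(\eps_n^L/R)\Big)\leq\frac{C}{R}.
\end{equation}
\end{proposition}

The choice $a=b=1/3$ gives the bound of \citet{bernton}, with its term $4\eps_n/3$. The proof explains the last term of the radius. The sampler needs at most of the order of $\eps_n^{-L}$ simulations, and $f_n^{-1}(\eps_n^L/R)$ bounds the worst error among that many, except with probability of order $1/R$.

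\subsection{Sharpness and the printed statement}\label{sec:sharp}

For $a,b\in(0,1]$ and $\kappa>0$, let $\mathcal{C}(a,b,\kappa)$ be the following claim: whenever Assumptions \ref{as:data}--\ref{as:prior} and \eqref{eq:threshold} hold, there is a finite $C$ such that, for each $R>0$, inequality \eqref{eq:main} with $\kappa$ in place of $1+a$ holds with probability tending to one.

The printed Proposition 3.2 is $\mathcal{C}(1,1,4/3)$. Its proof invokes $f_n(\eps_n/3)\to0$ and $\mathbb{P}(r_n\leq\eps_n/3)\to1$, and so establishes $\mathcal{C}(1/3,1/3,4/3)$. The next result shows that the printed claim is false, and that Proposition \ref{prop:main} contains every true claim in the family.

\begin{proposition}\label{prop:sharp}
The claim $\mathcal{C}(a,b,\kappa)$ is true if and only if $a+b<1$ and $\kappa\geq1+a$.
\end{proposition}

The counterexamples use data that are not i.i.d., as the setting permits. The discrepancy does not affect the attainable rates. Indeed, if $\eps_n$ satisfies only the printed conditions, we may apply Proposition \ref{prop:main} to $3\eps_n$ and $3^LR$ with $a=b=1/3$. For the threshold $\eps_\star+3\eps_n$, this yields the radius $\eps_\star+4\eps_n+f_n^{-1}(\eps_n^L/R)$.

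Often no change is needed at all. Suppose that $f_n(t)=\phi(v_nt)$ for a fixed function $\phi$, and that $v_nr_n$ is bounded in probability. Then $f_n(\eps_n)\to0$ forces $v_n\eps_n\to\infty$ and $\phi(\infty)=0$. The printed conditions then imply \eqref{eq:threshold} for all $a,b>0$, and the printed statement follows as it stands.

\subsection{Concentration in the parameter space}

Two further assumptions turn \eqref{eq:main} into a bound on the parameter itself.

\begin{assumption}\label{as:sep}
There is $\theta_\star\in\mathcal{H}$ with $\Delta(\theta_\star)=0$, and for each $\delta>0$ there is $\delta'>0$ such that $\rho_{\mathcal{H}}(\theta,\theta_\star)>\delta$ implies $\Delta(\theta)>\delta'$.
\end{assumption}

\begin{assumption}\label{as:local}
The map $\theta\mapsto\mu_\theta$ is injective, and for some $K,\alpha>0$ the inequality $\rho_{\mathcal{H}}(\theta,\theta_\star)\leq K\Delta(\theta)^\alpha$ holds on an open neighborhood $U$ of $\theta_\star$ in $\mathcal{H}$.
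\end{assumption}

\begin{corollary}\label{cor:main}
In the setting of Proposition \ref{prop:main}, suppose also that Assumptions \ref{as:sep} and \ref{as:local} hold. For any $R>0$ such that $f_n^{-1}(\eps_n^L/R)\to0$, with $\mathbb{P}$-probability tending to one,
\[
\pi^{\eps_\star+\eps_n}_{y_{1:n}}\Big(\rho_{\mathcal{H}}(\theta,\theta_\star)>K\big\{(1+a)\eps_n+f_n^{-1}(\eps_n^L/R)\big\}^\alpha\Big)\leq\frac{C}{R}.
\]
\end{corollary}

Corollary 3.1 of \citet{bernton} states the condition $f_n^{-1}(\eps_n^L/R)\to0$ for $R=1$ only, while its proof uses it for the given $R$. An example at the end of the appendix shows that the case $R=1$ does not suffice.

\section{Discussion}\label{sec:discussion}

Following a run of the sampler reduces the concentration of the WABC posterior to a waiting time, a triangle inequality and a union bound. The original proof is also elementary, and the two share their numerical inputs: our mean waiting time plays the part of its reciprocal denominator, and $c_1f_n(t)$ is its bound on the numerator. What is saved is the work of extracting these quantities from Bayes' formula, including the chain of integral inequalities for the denominator. No probability estimated in our proof involves the observations or the acceptance event. These enter only through the deterministic inequality \eqref{eq:triangle}, which is valid for any pseudometric in place of $\was_p$.

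For the same reason, the proof gives somewhat more than \eqref{eq:main}. The variable $M$ in \eqref{eq:path} is a function of the simulations alone. On a single sequence of draws, for all observations with $r_n\leq a\eps_n$ and all $\eps'\geq\eps_n$, the first parameter accepted at threshold $\eps_\star+\eps'$ satisfies $\Delta(\theta)\leq\eps'+a\eps_n+M$. This guarantee therefore persists when $\eps'\geq\eps_n$ is chosen after inspecting the simulated distances, although the output is then no longer a draw from a WABC posterior.

\begin{thebibliography}{99}\small

\bibitem[Beaumont et al.(2002)]{beaumont}
Beaumont, M. A., Zhang, W., and Balding, D. J. (2002). Approximate Bayesian computation in population genetics. \emph{Genetics}, 162(4):2025--2035.

\bibitem[Bernton et al.(2019)]{bernton}
Bernton, E., Jacob, P. E., Gerber, M., and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81(2):235--269. arXiv:1905.03747.

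\bibitem[Biau et al.(2015)]{biau}
Biau, G., C\'erou, F., and Guyader, A. (2015). New insights into approximate Bayesian computation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 51(1):376--403.

\bibitem[Frazier(2020)]{frazier}
Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

\bibitem[Frazier et al.(2018)]{fmrr}
Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105(3):593--607.

\bibitem[Frazier et al.(2020)]{frr}
Frazier, D. T., Robert, C. P., and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B}, 82(2):421--444.

\bibitem[Legramanti et al.(2025)]{legramanti}
Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.}, 53(1):37--60.

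\bibitem[Nguyen(2026)]{nguyen}
Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\bibitem[Ridgway(2017)]{ridgway}
Ridgway, J. (2017). Probably approximate Bayesian computation: nonasymptotic convergence of ABC under misspecification. arXiv:1707.05987.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Wald(1944)]{wald}
Wald, A. (1944). On cumulative sums of random variables. \emph{Ann. Math. Statist.}, 15(3):283--296.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\gamma=1-a-b$. Let $J$ be the first index $k$ with $\Delta(\theta_k)\leq\gamma\eps_n$ and $S_k\leq b\eps_n$, and let $M=\max_{k\leq J}S_k$. For large $n$, the first requirement has probability at least $c_\pi(\gamma\eps_n)^L$ by Assumption \ref{as:prior}. Given the first, the second has probability at least $1-c_0f_n(b\eps_n)\geq1/2$ by Assumption \ref{as:sim}. Hence $J$ is geometric with $\Es J\leq2/\{c_\pi(\gamma\eps_n)^L\}$. As $\{J\geq k\}$ depends only on the draws before the $k$-th, for every $t>0$,
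\begin{equation}\label{eq:union}
\Ps(M>t)\leq\sum_{k\geq1}\Ps(J\geq k)\,\Ps(S_k>t)\leq c_1f_n(t)\,\Es J\leq Cf_n(t)\,\eps_n^{-L}.
\end{equation}

Now fix observations with $r_n\leq a\eps_n$, an event whose probability tends to one. The triangle inequality gives
\begin{equation}\label{eq:triangle}
|T_k-\Delta(\theta_k)|=|\was_p(\hat\mu_n,\nu_k)-\was_p(\mu_\star,\mu_{\theta_k})|\leq a\eps_n+S_k\qquad\text{for all }k.
\end{equation}
At $k=J$ this yields $T_J\leq\eps_n$, so the sampler halts at some $\tau\leq J$. At $k=\tau$ it then yields
\begin{equation}\label{eq:path}
\Delta(\theta_\tau)\leq(1+a)\eps_n+M.
\end{equation}
Since $\theta_\tau$ follows the WABC posterior, \eqref{eq:main} results from letting $t\downarrow f_n^{-1}(\eps_n^L/R)$ in \eqref{eq:union}; it is trivial if that value is infinite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $\delta>0$ such that $U$ contains the closed ball of radius $\delta$ around $\theta_\star$, and let $\delta'$ be given by Assumption \ref{as:sep}. For large $n$, the quantity $\eta_n=(1+a)\eps_n+f_n^{-1}(\eps_n^L/R)$ is at most $\delta'$. Any $\theta$ with $\Delta(\theta)\leq\eta_n$ then lies in $U$, and so satisfies $\rho_{\mathcal{H}}(\theta,\theta_\star)\leq K\eta_n^\alpha$. The claim follows from \eqref{eq:main}.
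\end{proof}

The rest of the appendix concerns sharpness only.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Sufficiency follows from Proposition \ref{prop:main}. For necessity we give two examples with $p=1$, the usual distance on $\mathcal{Y}=\mathbb{R}$, and the uniform prior on $\mathcal{H}=[0,1]$. In both, $\mu_\star=\mu_0$ is the point mass at zero and $\Delta(\theta)=\theta$, so that $\eps_\star=0$ and Assumption \ref{as:prior} holds with $L=c_\pi=1$. We take $c\equiv1$.

\medskip\noindent\emph{Failure when $\kappa<1+a$.} Let $y_i=1$ if $i$ is a perfect square and $y_i=0$ otherwise, so that $r_n=\lfloor\sqrt n\rfloor/n$. Let the model generate $z_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\in\{0,1\}$. Then $\hat\mu_n$, $\hat\mu_{\theta,n}$ and $\mu_\theta$ are Bernoulli distributions with means $r_n$, $\lfloor n\theta\rfloor/n$ and $\theta$, and $\was_1$ is the absolute difference of means. The simulation error is less than $1/n$, so Assumption \ref{as:sim} holds with $f_n(t)=e^{1-nt}$. The sequence $\eps_n=r_n/a$ satisfies \eqref{eq:threshold}, and for fixed $R$ and large $n$,
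\[
f_n^{-1}(\eps_n/R)=\{1+\log(R/\eps_n)\}/n=o(\eps_n).
\]
Since $a\leq1$, a draw is accepted exactly when $\lfloor n\theta\rfloor/n\leq(1+a)\eps_n$. The WABC posterior is thus uniform on an interval starting at zero, of length $(1+a+o(1))\eps_n$. For every $R$, its mass beyond $\kappa\eps_n+f_n^{-1}(\eps_n/R)$ tends to $1-\kappa/(1+a)>0$. This exceeds $C/R$ for large $R$, whatever the value of $C$.

\medskip\noindent\emph{Failure when $a+b\geq1$.} Let $y_{1:n}=(-a,0,\dots,0)$, so that $r_n=a/n$. Let the model generate $z_{1:n}=(0,\dots,0)$ with probability $e^{-2n}$, and $z_{1:n}=(\theta+b,\theta,\dots,\theta)$ otherwise. Then $\mu_\theta$ is the point mass at $\theta$, and the simulation error is $\theta\leq1$ in the first case and $b/n$ in the second. Since $e^{-2n}\leq n^{-1/2}e^{-nt}$ for $t\leq1$, Assumption \ref{as:sim} holds with
\[
f_n(t)=\mathbf{1}(t<b/n)+n^{-1/2}e^{-nt}.
\]
The sequence $\eps_n=1/n$ satisfies \eqref{eq:threshold}, and $f_n^{-1}(\eps_n/R)=\log(R\sqrt n)/n$ for fixed $R$ and large $n$.

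A data set of the first kind lies at distance $a/n\leq\eps_n$ from the observations, and is accepted. In one of the second kind, every point is at least as large as every observation, so the distance is the difference of means, $\theta+(a+b)/n$. This exceeds $\eps_n$ when $\theta>0$. All $\theta>0$ are therefore accepted with the same probability $e^{-2n}$, and the WABC posterior equals the prior. Its mass beyond $\kappa\eps_n+f_n^{-1}(\eps_n/R)$ tends to one, for all $\kappa$ and $R$.
\end{proof}

\paragraph{Example: the condition in Corollary \ref{cor:main}.}
Let $p=1$, $\mathcal{Y}=\mathbb{R}$ and $\mathcal{H}=[0,\infty)$, with the usual distances. Take the prior with $\pi(\theta>x)=1/(1+x)$, under which $h(\theta)=\theta/(1+\theta)$ is uniform on $[0,1)$. All observations equal zero. The synthetic points all equal zero with probability $1/(3n)$, and all equal $h(\theta)$ otherwise. Then $\eps_\star=0$ and $\Delta=h$, and the five assumptions hold with
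\[
f_n(t)=n^{-1}e^{1/n-t},\qquad c\equiv1,\qquad L=c_\pi=\alpha=1,\qquad K=2,\qquad \theta_\star=0,\qquad U=[0,1).
\]
The sequence $\eps_n=1/n$ satisfies \eqref{eq:threshold} for all $a,b>0$. For $R\geq1$ we have $f_n^{-1}(\eps_n/R)=1/n+\log R$, which tends to zero when $R=1$.

Each parameter is accepted with probability at least $1/(3n)$, and the overall acceptance probability is at most $1/(3n)+1/n=4/(3n)$. Hence the WABC posterior is at least $\pi/4$ as a measure. The radius in Corollary \ref{cor:main} tends to $2\log R$, so the posterior mass beyond it has lower limit at least $1/(4+8\log R)$. For any $C$, this exceeds $C/R$ when $R$ is large.

\end{document}
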